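# ON HÖLDER STABILITY OF UNIQUE LAGRANGE MULTIPLIERS IN POLYNOMIAL SEMI-INFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapiro characterized uniqueness of the Lagrange multiplier of a semi-infinite program. We determine how much stability, in the bounded Lipschitz norm, his conditions guarantee when the index set is a compact subset of $\mathbb R^d$ given by polynomial inequalities of degree at most $D$ and the constraint has degree at most $D$ in the index. The number of variables is unrestricted. The worst Hölder exponent is $1/\kappa$, where $\log\kappa=D^{d-1}\log D/(d-1)!+O(D^{d-1})$ for fixed $d\ge2$. For $d=1$ we have $\kappa=D$, and for $d=2$ the number $\kappa$ equals $D!$ up to a factor polynomial in $D$. For $d\geq 2$ the same estimates govern the growth of the vectors in Shapiro's criterion. The lower bounds come from strongly convex programs with linear constraints and a Slater point.

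**Key words.** Lagrange multipliers, semi-infinite programming, Hölder stability, error bounds, Łojasiewicz inequality

**AMS subject classifications.** 90C31, 90C34, 14P10

## 1. Introduction.

This paper deals with the semi-infinite program

$$\min_{x\in\mathbb R^m} f(x)\quad\text{subject to}\quad h(x,t)\le0,\ t\in T,\tag{1.1}$$

where $T\subset\mathbb R^d$ is compact, $f$ is continuously differentiable, and $h$ and $\nabla_xh$ are continuous. Fix a feasible point $x_0$ with $\nabla f(x_0)\ne0$. Put $a(t)=\nabla_xh(x_0,t)$ and $\Delta=\{t\in T:h(x_0,t)=0\}$. Measures are finite nonnegative Borel measures on $T$, and $\delta(t)$ is the unit mass at $t$. A measure $\nu$ is a Lagrange multiplier at $x_0$ exactly when its residual

$$r(\nu)=\Big\|\nabla f(x_0)+\int a\,d\nu\Big\|+\Big|\int h(x_0,\cdot)\,d\nu\Big|$$

is zero. Shapiro [11, section 3] showed that a unique multiplier has finite support. By [11, Proposition 3.2], a multiplier $\mu$ with finite support $S$ is unique if and only if

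(i) the vectors $a(z)$, $z\in S$, are linearly independent, and

(ii) for each neighborhood $N$ of $S$, some $v\in\mathbb R^m$ satisfies $v\cdot a=0$ on $S$ and $v\cdot a<0$ on $\Delta\setminus N$.

He also proved that these conditions amount to his qualification condition for general cone constraints [11, (2.2)], and that one vector $v$ need not serve all neighborhoods [11, Example 3.1].

We ask how far these results can be made quantitative. For constraints with values in a finite dimensional space, qualification conditions of this kind go together with a Lipschitz estimate for the multiplier (see [7, 10]). Which estimate survives for (1.1)? And how fast must $v$ grow as $N$ shrinks?

Let $\mu$ be the unique multiplier. Since atoms move under perturbations, we use the bounded Lipschitz norm

$$\|\nu-\mu\|_{BL}=\sup\Big\{\int\varphi\,d(\nu-\mu):\ |\varphi|\le1,\ \operatorname{Lip}\varphi\le1\Big\}.$$

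The *stability order* $\kappa$ of the program is the infimum of the numbers $k\ge1$ for which there is a constant $C$ such that

$$\|\nu-\mu\|_{BL}\le C\,r(\nu)^{1/k}\quad\text{whenever } r(\nu)\le1.\tag{1.2}$$

With $\Delta_\varepsilon=\{t\in\Delta:\operatorname{dist}(t,S)\ge\varepsilon\}$, put

$$\beta(\varepsilon)=\inf\{\|v\|:\ v\cdot a=0\text{ on }S,\ \ v\cdot a\le-1\text{ on }\Delta_\varepsilon\}.$$

The *growth order* $\gamma$ is the infimum of the numbers $k\ge0$ with $\beta(\varepsilon)=O(\varepsilon^{-k})$ as $\varepsilon\downarrow0$.

For $D\ge2$, a program with a unique multiplier is of *type* $(d,D)$ if $T$ is defined by finitely many nonstrict polynomial inequalities of degree at most $D$, and $h(x_0,\cdot)$ and the components of $a$ are polynomials of degree at most $D$. The number $m$ is arbitrary. Let $\kappa(d,D)$ and $\gamma(d,D)$ be the suprema of the two orders over these programs, and put

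$$\Psi_d(D)=\frac{D^{d-1}\log D}{(d-1)!}.$$

We prove that $\kappa(1,D)=D$, that

$$\tfrac12D!\le\gamma(2,D)\le\kappa(2,D)\le D^{c}\,D!\qquad(D\ge4)$$

with an absolute constant $c$, and that for fixed $d\ge2$ both $\log\gamma(d,D)$ and $\log\kappa(d,D)$ equal $\Psi_d(D)+O(D^{d-1})$. The leading term for stability is attained even along perturbations whose multipliers are all unique. We also give bounds for index sets that are boxes.

Our upper bounds follow the scheme of Sturm [12] and Lourenço [9], in which one error bound is composed for each step of facial reduction [3]. For measures this reduction is the core variety iteration [2, 5]. Combining the dimension bound on the number of steps [2] with the effective Łojasiewicz inequality of [1] gives only $\log\kappa=O(D^d\log D)$. Explicit Hölder exponents for the optimal solutions of polynomial semi-infinite programs appear in [8]. We know of no earlier matching bounds for multipliers.

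Two facts from algebraic geometry will be used. The first is a case of [1, Theorem 2]. The second follows from normalization of curves and Bézout's theorem (see [6]).

**(F1)** For each $d$ there is $c_d>0$ with the following property. Let $E\subset\mathbb R^d$ be compact and defined by finitely many nonstrict polynomial inequalities of degree at most $D$, where $D\ge2$. Let $g_1,\dots,g_s$ be polynomials of degree at most $D$ whose set $M$ of common zeros in $E$ is nonempty. Then $\operatorname{dist}(t,M)^{D^{c_d}}\le C\sum_i|g_i(t)|$ on $E$ for some $C$.

**(F2)** Let $\Gamma\subset\mathbb C^d$ be an irreducible curve and let $t_n\to\bar t$ in $\Gamma$. Along a subsequence, $t_n=\phi(w_n)$ with $w_n\to0$, where $\phi$ is an injective holomorphic parametrization of a branch of $\Gamma$ and $\phi(0)=\bar t$. If a polynomial $p$ does not vanish identically on $\Gamma$, then the order $\operatorname{ord}p$ of $p\circ\phi$ at $0$ is at most $\deg p\cdot\deg\Gamma$.

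From now on, constants $C$ may depend on the program and change from line to line, but they do not depend on $\nu$ or $t$. We need facial reduction in the following form.

PROPOSITION 1.1. *For a program of type $(d,D)$, the masses $\nu(T)$ of the measures with $r(\nu)\le1$ are bounded. Moreover, there are nonzero polynomials $p_1,\dots,p_\ell$ of degree at most $D$, with $\ell\geq0$, such that the sets $T_0=T$ and $T_j=\{t\in T_{j-1}:p_j(t)=0\}$ satisfy*

$$p_j\ge0\text{ on }T_{j-1},\qquad T_\ell=S,\qquad\Big|\int p_j\,d\nu\Big|\le C\,r(\nu)\ \text{ for all }\nu.\tag{1.3}$$

*Proof.* The image of the probability measures under $\nu\mapsto(\int a\,d\nu,\int h(x_0,\cdot)\,d\nu)$ is compact. It does not contain zero, since otherwise $\mu+\nu$ would be a second multiplier. Hence $\nu(T)\le C(r(\nu)+\|\nabla f(x_0)\|)$ for all measures $\nu$.

If $\Delta\ne T$, begin with $p_1=-h(x_0,\cdot)$. Suppose now that $S\subsetneq T_j\subset\Delta$. Let $\pi$ be the orthogonal projection onto $H=\{v:v\cdot a=0\text{ on }S\}$. A finite subset of $T_j\setminus S$ misses some neighborhood of $S$, so (ii) shows that $0\notin\operatorname{conv}\pi a(T_j\setminus S)$. Proper separation in $H$ gives $v\in H$ such that $p_{j+1}=-v\cdot a$ is nonnegative and not identically zero on $T_j$.

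The polynomials so obtained are linearly independent, so the process ends with $T_\ell=S$. Each $p_j$ vanishes on $S$. Thus $\int p_j\,d\nu=\int p_j\,d(\nu-\mu)$, which gives the last inequality in (1.3). ☐

## 2. Basic results.

In this section we fix a program of type $(d,D)$ and polynomials as in Proposition 1.1. We first compare the two orders.

PROPOSITION 2.1. *We have $\gamma\le\kappa$.*

*Proof.* Suppose that (1.2) holds, and let $0<\varepsilon\le1$. If $\Delta_\varepsilon$ is empty, then $\beta(\varepsilon)=0$. Otherwise let $w$ be the point of least norm in $\operatorname{conv}\pi a(\Delta_\varepsilon)$. There is a probability measure $\sigma$ on $\Delta_\varepsilon$ with

$$\int a\,d\sigma=w+\sum_{z\in S}\xi_za(z).$$

By (i), the coefficients $\xi_z$ are bounded independently of $\varepsilon$. Hence, for some $\theta>0$ independent of $\varepsilon$, the measure $\nu=\mu+\theta(\sigma-\sum_z\xi_z\delta(z))$ is nonnegative and has $r(\nu)=\theta\|w\|\le1$.

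The test function $\min\{1,\operatorname{dist}(\cdot,S)\}$ gives $\|\nu-\mu\|_{BL}\ge\theta\varepsilon$. So (1.2) yields $\|w\|\ge\varepsilon^k/C$. The vector $v=-w/\|w\|^2$ is admissible in the definition of $\beta(\varepsilon)$, and therefore $\beta(\varepsilon)\le C\varepsilon^{-k}$. ☐

Write $\rho_j(t)=\operatorname{dist}(t,T_j)$. We claim that

$$\|\nu-\mu\|_{BL}\le C\Big(r(\nu)+\int\rho_\ell\,d\nu\Big).\tag{2.1}$$

Indeed, moving the mass of $\nu$ to nearest points of $S$ produces a measure $\bar\nu$ with $\|\nu-\bar\nu\|_{BL}\le\int\rho_\ell\,d\nu$. Since $a$ is Lipschitz, $\|\int a\,d(\bar\nu-\mu)\|\le r(\nu)+C\int\rho_\ell\,d\nu$. By (i), the left side of this inequality controls the weights of $\bar\nu-\mu$, and (2.1) follows.

PROPOSITION 2.2. *Suppose that numbers $k_j\ge1$ satisfy*

$$\rho_j(t)^{k_j}\le C\,p_j(t),\qquad t\in T_{j-1},\quad j=1,\dots,\ell.\tag{2.2}$$

*Then $\int\rho_j\,d\nu\le C\,r(\nu)^{1/(k_1\cdots k_j)}$ whenever $r(\nu)\le1$. In particular, $\kappa\le k_1\cdots k_\ell$.*

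*Proof.* For $t\in T$ let $t'$ be a nearest point of $T_{j-1}$. Then $\rho_j(t)\le\rho_{j-1}(t)+\rho_j(t')$ and $p_j(t')\le p_j(t)+C\rho_{j-1}(t)$. Apply (2.2) at $t'$. As $\rho_{j-1}$ is bounded, we obtain constants $C_1,C_2>0$ with

$$\rho_j(t)^{k_j}\le C_1p_j(t)+C_2\rho_{j-1}(t),\qquad t\in T.$$

Integration, Proposition 1.1, and Hölder's inequality give

$$\int\rho_j\,d\nu\le C\Big(r(\nu)+\int\rho_{j-1}\,d\nu\Big)^{1/k_j}.$$

Since $\rho_0=0$ on $T$, the assertions follow by induction and (2.1). ☐

By (F1) we can always take $k_j=D^{c_d}$. The next proof shows that few steps cost this much.

THEOREM 2.3. *We have $\kappa(1,D)\le D$, and for $d\ge2$,*

$$\log\kappa(d,D)\le\binom{D+d-1}{d-1}\log D+D^{d-1}+c_d\binom{D+d-2}{d-2}\log D.\tag{2.3}$$

*Proof.* Put $W_0=\mathbb C^d$, let $W_j$ be the set of common complex zeros of $p_1,\dots,p_j$, and put $U_j=W_{j-1}\setminus W_j$. Then $T_{j-1}\setminus T_j\subset U_j$. For $1\le q\le d$ we have

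$$\#\{j:\dim U_j\ge q\}\le\binom{D+d-q}{d-q}.\tag{2.4}$$

To see this, take a generic affine subspace of $\mathbb C^d$ of codimension $q$. It meets each of these sets $U_j$, say at $z_j$. Since $p_i(z_j)=0$ for $i<j$ and $p_j(z_j)\ne0$, the corresponding polynomials $p_j$ have linearly independent restrictions to the subspace. This proves (2.4).

Let $\delta_j$ be the sum of the degrees of the one-dimensional irreducible components of $W_{j-1}$ on which $p_j$ is not identically zero. The usual proof of the Bézout inequality gives

$$\sum_j\delta_j\le D^{d-1}.\tag{2.5}$$

In detail, let $\Phi_j$ be the sum of $D^{\dim Z-1}\deg Z$ over the irreducible components $Z$ of $W_j$ of positive dimension. Each component of $W_j$ is a component of $Z\cap\{p_j=0\}$ for some component $Z$ of $W_{j-1}$. If $p_j$ vanishes on $Z$, this intersection is $Z$. Otherwise its components have dimension $\dim Z-1$ and total degree at most $D\deg Z$. Thus no contribution increases, and the contributions of the curves counted in $\delta_j$ disappear. Hence $\Phi_j\le\Phi_{j-1}-\delta_j$. Since $\Phi_0=D^{d-1}$, we obtain (2.5).

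We now choose the exponents in (2.2). If $U_j$ is finite, take $k_j=1$. If $\dim U_j\ge2$, take $k_j=D^{c_d}$. If $\dim U_j=1$, we claim that $k_j=D\delta_j$ is admissible.

Suppose not. Then there are $t_n\in T_{j-1}$ with $t_n\to\bar t$ and $\rho_j(t_n)^{k_j}>n\,p_j(t_n)$. It follows that $\bar t\in T_j$ and $t_n\in U_j$, so $t_n\neq\bar t$. A subsequence lies on one of the curves counted in $\delta_j$. By (F2), along a further subsequence,

$$\rho_j(t_n)\le\|t_n-\bar t\|\le C|w_n|,\qquad p_j(t_n)\ge|w_n|^{k_j}/C.$$

This is a contradiction.

Finally, apply Proposition 2.2. Use (2.4) with $q=1$ and $q=2$, and use (2.5) together with $\log\delta_j\le\delta_j$ for the steps with $\dim U_j=1$. This gives (2.3). If $d=1$, only $U_1$ can be infinite, and $k_1=D$. ☐

In the plane the loss can be located more precisely. The polynomials $p_j$ share factors, and vanishing that comes from a shared factor is not amplified from one step to the next.

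THEOREM 2.4. *There is an absolute constant $c$ such that every program of type $(2,D)$ has $\kappa\le D^cD!$. If $T$ is a rectangle, then $\kappa\le D^cD!/\lceil D/2\rceil!$.*

*Proof.* If $\ell=0$, then $\kappa=1$ by (2.1), so let $\ell\ge1$. Call an irreducible complex factor of $p_1$ *essential* if it has infinitely many zeros in $T_1$. Let $G_j$ be the product of the distinct essential factors that divide each of $p_1,\dots,p_j$. All but finitely many points of $T_1$ are zeros of $G_1$. Put

$$e_j=D-\deg G_j,\qquad e_0=e_1,\qquad K_j=\frac{(e_j+1)\,(e_{j-1}+1)!}{(e_1+1)!}\qquad(1\le j\le\ell).$$

Then $0\le e_1\le\dots\le e_\ell\le D$ and $1\le K_1\le\dots\le K_\ell$. The main step is to show that $p_j^-=\max\{-p_j,0\}$ satisfies

$$p_j^-(t)\le C\sum_{i<j}|p_i(t)|^{K_i/K_j},\qquad t\in T_1,\quad 2\le j\le\ell.\tag{2.6}$$

Suppose that (2.6) fails with $C=n$ at $t_n\in T_1$, and that $t_n\to\bar t$. Then $p_i(\bar t)=0$ for $i<j$. Hence $\bar t\in T_{j-1}$ and $p_j(\bar t)\ge0$. Since $p_j(t_n)<0$, we conclude that $p_j(\bar t)=0$ and $t_n\notin T_{j-1}$. In particular $t_n\ne\bar t$.

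By (F2) we may assume that $t_n=\phi(w_n)$ on a branch of the curve $\{g=0\}$, where $g$ is an essential factor. Let $i$ be the least index for which $g$ does not divide $p_i$. Because $t_n\notin T_{j-1}$, it exists and $2\le i<j$. The factor $g$ divides $G_{i-1}$ but not $G_i$, so $1\le\deg g\le e_i-e_{i-1}$.

Put $\omega=\max\{1,\operatorname{ord}G_j\}$, which is finite because $g$ does not divide $G_j$. The polynomial $G_j$ divides both $p_i$ and $p_j$, and $\deg(p_i/G_j)\le e_j$. Since $p_j(\bar t)=0$, we get from (F2)

$$\operatorname{ord}p_j\ge\omega,\qquad\operatorname{ord}p_i\le\omega+e_j\deg g\le\omega(e_j+1)\deg g.\tag{2.7}$$

Next, $(e_{i-1}+1)!\,\deg g\le e_i!$. This is an equality if $e_i=e_{i-1}+1$, and otherwise it follows from $e_{i-1}+1\le e_i-1$ and $\deg g\le e_i$. Consequently

$$K_i(e_j+1)\deg g\le\frac{(e_j+1)(e_i+1)!}{(e_1+1)!}\le K_j.$$

Together with (2.7) this gives $(K_i/K_j)\operatorname{ord}p_i\le\operatorname{ord}p_j$. Hence $|p_j(t_n)|\le C|p_i(t_n)|^{K_i/K_j}$ for large $n$, contrary to the choice of $t_n$. This proves (2.6).

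Now let $r(\nu)\le1$, and put $k=D^{c_2}$ and $\eta=r(\nu)^{1/k}$. By (F1) and Proposition 2.2, $\int\rho_1\,d\nu\le C\eta$. Let $\nu'$ be the image of $\nu$ under a Borel nearest point map onto $T_1$. Then $|\int p_j\,d\nu'|\le C\eta$ for all $j$, and $\int|p_1|\,d\nu'=0$. The identity $|p_j|=p_j+2p_j^-$, (2.6), and Hölder's inequality give, by induction on $j$,

$$\int|p_j|\,d\nu'\le C\eta+C\sum_{i<j}\Big(\int|p_i|\,d\nu'\Big)^{K_i/K_j}\le C\eta^{1/K_j}.$$

By (F1), $\rho_\ell^k\le C\sum_j|p_j|$ on $T_1$. Therefore

$$\int\rho_\ell\,d\nu\le\int\rho_1\,d\nu+\int\rho_\ell\,d\nu'\le C\eta^{1/(kK_\ell)},$$

and (2.1) yields

$$\kappa\le k^2K_\ell\le D^{2c_2}(D+1)^2\frac{D!}{(e_1+1)!}.\tag{2.8}$$

This proves the first assertion.

Let $T$ be a rectangle. An essential factor $g$ has infinitely many zeros in common with its complex conjugate, so it can be taken real. Unless $g$ defines the line through one of the four sides, it has infinitely many zeros in the interior of $T$. At one of these zeros, $\nabla g\ne0$ and no other irreducible factor of $p_1$ vanishes. There $g$ changes sign while $p_1\ge0$, so $g^2$ divides $p_1$. Hence $2\deg G_1\le D+4$ and $e_1+1\ge\lceil D/2\rceil-1$. The second assertion now follows from (2.8). ☐

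## 3. Examples and applications.

All our examples have the same form. Take a polynomial $b\ge0$ on $T$, a list of polynomials $q=(q_1,\dots,q_m)$ that includes the constant $1$, and a nonzero measure $\mu$ on $\{b=0\}$. The program is

$$\min_{x\in\mathbb R^m}\ \tfrac12\|x\|^2+x\cdot\int q\,d\mu\quad\text{subject to}\quad-b(t)-x\cdot q(t)\le0,\ t\in T.\tag{3.1}$$

It is strongly convex and has a Slater point. Its solution is $x_0=0$, and $\mu$ is a multiplier.

For a measure $\nu$ on $\{b=0\}$ put $u=\int q\,d(\nu-\mu)$. Then $r(\nu)=\|u\|$. If we *tilt* the program by adding $u\cdot x$ to its objective, the solution remains $0$. The multipliers of the tilted program are the measures on $\{b=0\}$ that give $q$ the same integral as $\nu$ does.

For $d=1$ take $T=[0,1]$, $b=0$, $q=(t^D,1)$, and $\mu=\delta(0)$. The multiplier is unique, and $\nu=\delta(\tau)$ has residual $\tau^D$ and distance $\tau$ from $\mu$. Thus $\kappa(1,D)\ge D$.

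For $d\ge2$ and $D\geq4$ we work on a family of parallel segments. Write $t=(y,s)\in\mathbb R^{d-1}\times\mathbb R$ and $|y|=y_1+\dots+y_{d-1}$, and regard binomial coefficients as polynomials in their upper argument. For an integer $1\le R\le D-2$ let

$$A_R=\{\alpha\in\mathbb Z_+^{d-1}:|\alpha|\le R\},\qquad A_R^\square=\{\alpha\in A_R:\alpha_i<\lfloor D/2\rfloor\text{ for all }i\}.$$

We use two settings.

(I) Let $A=A_R$, $T=A\times[0,1]$, and $b=0$. The set $T$ is defined by $0\le s\le1$, $|y|\le R$, and $\binom{y_i}{R+1}=0$ for all $i$.

(II) Let $A=A_R^\square$, let $T$ be the box $[0,D]^{d-1}\times[0,1]$, and let $b=\sum_i\binom{y_i}{\lfloor D/2\rfloor}^2$. Append $\binom{|y|}{R+1}$ to the list $q$. On $\{b=0\}$ this polynomial is nonnegative and vanishes exactly on $A\times[0,1]$.

All these polynomials have degree at most $D$. In both settings, if $\mu$ and $\nu$ are supported in $A\times[0,1]$, then so are all multipliers of (3.1) and of the tilted program.

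In the constructions below, each equation passes a small quantity from one segment to the next. This pattern occurs in Sturm's semidefinite example [12] and in [2, Example 2.11]. Sums of squares that vanish on a grid, as in (II), were used for moment problems in [4].

THEOREM 3.1. *Let $d\ge2$, $D\ge4$, and $R=D-2$. In either setting there is a program (3.1) of type $(d,D)$, with unique multiplier $\mu=\delta(0,0)$, for which*

$$\gamma\ge\tfrac12\prod_{\alpha\in A}(D-|\alpha|).$$

*Proof.* List $A$ as $\alpha^1,\dots,\alpha^L$ with $|\alpha^k|$ nonincreasing. Then $L\ge2$ and $\alpha^L=0$. Put

$$e_k=D-|\alpha^k|\ge2,\qquad B_k(y)=\prod_{i=1}^{d-1}\binom{y_i}{\alpha^k_i},\qquad B_0=0.$$

We have $B_k(\alpha^k)=1$. For $i>k$, some coordinate of $\alpha^i$ is smaller than that of $\alpha^k$, so $B_k(\alpha^i)=0$. Let the list $q$ consist of the constant $1$ and

$$q_k=B_k(y)s^{e_k}-B_{k-1}(y)s\quad(1\le k\le L),\qquad q_{L+1}=|y|-s.$$

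These polynomials have degree at most $D$.

We first check uniqueness. A multiplier is a probability measure on $A\times[0,1]$ that annihilates $q_1,\dots,q_{L+1}$. Let $k\le L$, and suppose that it has no mass on $\{\alpha^i\}\times(0,1]$ for $i<k$. The polynomial $q_k$ vanishes where $s=0$ and on the segments with index $i>k$, and it equals $s^{e_k}$ on the $k$th segment. So there is no mass on $\{\alpha^k\}\times(0,1]$ either. By induction the multiplier is supported in $A\times\{0\}$. There $q_{L+1}$ is positive except at the origin, so the multiplier is $\mu$.

We next construct measures with very small residual. For $k=2,\dots,L-1$ consider the equations $\sum_{i<L}q_k(\alpha^i,s_i)=0$, that is,

$$s_{k-1}+\sum_{i<k-1}B_{k-1}(\alpha^i)s_i-\sum_{i<k}B_k(\alpha^i)s_i^{e_k}=s_k^{e_k}.\tag{3.2}$$

There are no equations if $L=2$. At the origin, the Jacobian of this system with respect to $s_1,\dots,s_{L-2}$ is triangular with unit diagonal. By the implicit function theorem, for small $s_{L-1}=\sigma>0$ the system has a solution that tends to zero with $\sigma$.

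We claim that, as $\sigma\downarrow0$,

$$s_{k-1}=(1+o(1))\,s_k^{e_k},\qquad k=2,\dots,L-1.\tag{3.3}$$

Argue by induction on $k$. The earlier relations give $s_i=o(1)\,s_{k-1}$ for $i<k-1$. Since $e_k\ge2$, the left side of (3.2) is then $(1+o(1))s_{k-1}$, which proves (3.3). Reading (3.3) downward from $k=L-1$, we see that all $s_i$ lie in $(0,1)$ for small $\sigma$, and that

$$s_1^{e_1}\sim\sigma^E,\qquad E=e_1\cdots e_{L-1}.$$

It remains to balance $q_L$ and $q_{L+1}$. Put

$$P=\sum_{i<L}q_{L+1}(\alpha^i,s_i),\qquad Q=-\sum_{i<L}q_L(\alpha^i,s_i).$$

Then $P\to\sum_i|\alpha^i|>0$, and $Q\sim\sigma$ by (3.3). Define $\tau=(Q/P)^{1/(D-1)}$, $M=P/\tau$, and the probability measure

$$\nu=\frac1{M+L-1}\Big(M\,\delta(0,\tau)+\sum_{i<L}\delta(\alpha^i,s_i)\Big).$$

At the point $(0,\tau)$ we have $q_k=0$ for $k<L$, $q_L=\tau^D$, and $q_{L+1}=-\tau$. Since $M\tau^D=Q$ and $M\tau=P$, the measure $\nu$ annihilates $q_2,\dots,q_{L+1}$. Only $q_1$ contributes to the residual, and

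$$r(\nu)=\frac{s_1^{e_1}}{M+L-1}\le C\tau\sigma^E\le C\tau^{1+(D-1)E}.$$

For small $\sigma$ the support of $\nu$ lies in $\Delta_\tau$. Any vector $v$ admissible in the definition of $\beta(\tau)$ therefore satisfies

$$1\le\Big|\int v\cdot a\,d(\nu-\mu)\Big|\le\|v\|\,r(\nu).$$

As $\tau\to0$ with $\sigma$, we conclude that $\gamma\ge1+(D-1)E$. The product in the statement equals $DE$, so the proof is complete. ☐

For instance, setting (I) with $d=2$ and $D=10$ gives a program in $11$ variables whose growth and stability orders are at least $1+9\cdot9!=3{,}265{,}921$.

Theorem 3.1 does not assert that the tilted programs have unique multipliers, and one might hope for a better exponent when they do. The next theorem excludes an improvement of the leading term. Put

$$\theta_d=1-(d-1)2^{1-d},$$

so that $\theta_d\ge1/2$ for $d\ge2$. We have $\#A_R=\binom{R+d-1}{d-1}$. At most one coordinate of a point of $A_R$ can reach $\lfloor D/2\rfloor$, so for $R\ge\lfloor D/2\rfloor$,

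$$\#A_R^\square=\binom{R+d-1}{d-1}-(d-1)\binom{R-\lfloor D/2\rfloor+d-1}{d-1}.\tag{3.4}$$

THEOREM 3.2. *Fix $d\ge2$. For all large $D$ there are a program (3.1) of type $(d,D)$, an integer $K$ with $\log K\sim\Psi_d(D)$ as $D\to\infty$, and tilts $u(\tau)$, $0\le\tau\le1$, such that each tilted program has solution $0$ and a unique multiplier $\nu_\tau$, and*

$$\|u(\tau)\|\le2\tau^K,\qquad\|\nu_\tau-\mu\|_{BL}\ge\tau.$$

*The same holds with $T$ a box and $\log K\sim\theta_d\Psi_d(D)$.*

*Proof.* Let $n=\lfloor D/\log D\rfloor$ and $R=D-2n$. In either setting list $A$ as $\alpha^1,\dots,\alpha^L$. The polynomial

$$\Lambda_k(y)=\binom{R-|y|}{R-|\alpha^k|}\prod_{i=1}^{d-1}\binom{y_i}{\alpha^k_i}$$

has degree $R$, equals $1$ at $\alpha^k$, and vanishes at the other points of $A$. Put $\Lambda_0=0$. Let the list $q$ consist of the constant $1$ and

$$\Lambda_k,\qquad\Lambda_ks^n-\Lambda_{k-1}s,\qquad\Lambda_ks^{2n}-\Lambda_{k-1}s^2\qquad(1\le k\le L).$$

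Set $s_k=\tau^{n^{L-k}}$ for $0\le k\le L$, so that $s_k^n=s_{k-1}$. Define

$$\nu_\tau=\sum_{k=1}^L\delta(\alpha^k,s_k),\qquad\mu=\nu_0,\qquad K=n^L.$$

The vector $u(\tau)=\int q\,d(\nu_\tau-\mu)$ has two components equal to $\tau^K$ and $\tau^{2K}$, and all others are zero. The test function $s$ gives $\|\nu_\tau-\mu\|_{BL}\ge\tau$.

Any multiplier of the tilted program restricts to a probability measure on each segment. On the first segment, the function $s^n$ has mean $s_0$ and second moment $s_0^2$. Its variance is zero, so this restriction is the unit mass at $s_1$. Once the restriction to segment $k-1$ is known to be the unit mass at $s_{k-1}$, the function $s^n$ has mean $s_{k-1}$ and second moment $s_{k-1}^2$ on segment $k$, and the same argument applies. Hence $\nu_\tau$ is the only multiplier, also for $\tau=0$.

Finally, $\log K=L\log n$, where $\log n\sim\log D$ and $R\sim D$. Thus $L\sim D^{d-1}/(d-1)!$ in setting (I), and by (3.4), $L\sim\theta_dD^{d-1}/(d-1)!$ in setting (II). ☐

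The instability in Theorem 3.2 is visible in a first moment of the multiplier, so it does not come from our choice of norm.

We now collect the bounds. Let $\gamma_\square(d,D)$ and $\kappa_\square(d,D)$ be the suprema of the two orders over programs of type $(d,D)$ whose index set is a box with nonempty interior.

THEOREM 3.3. *We have $\kappa(1,D)=D$ for $D\geq2$. There is an absolute constant $c$ such that, for $D\ge4$,*

$$\tfrac12D!\le\gamma(2,D)\le\kappa(2,D)\le D^cD!,$$

$$\frac{D!}{2\lceil D/2\rceil!}\le\gamma_\square(2,D)\le\kappa_\square(2,D)\le\frac{D^cD!}{\lceil D/2\rceil!}.$$

*For fixed $d\ge2$ and $D\to\infty$, both $\log\gamma(d,D)$ and $\log\kappa(d,D)$ equal*

$$\frac{D^{d-1}\log D}{(d-1)!}+O(D^{d-1}),$$

*and both $\log\gamma_\square(d,D)$ and $\log\kappa_\square(d,D)$ lie between $\theta_d\Psi_d(D)-O(D^{d-1})$ and $\Psi_d(D)+O(D^{d-1})$.*

*Proof.* The upper bounds follow from Proposition 2.1 and Theorems 2.3 and 2.4. The lower bound for $d=1$ was given after (3.1). For $d=2$, the product in Theorem 3.1 is $D!$ in setting (I) and $D!/\lceil D/2\rceil!$ in setting (II).

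For general $d$, at most $D^{d-2}$ points of $A$ share a value of $|\alpha|$. Hence

$$\sum_{\alpha\in A}\log(D-|\alpha|)\ge\#A\,\log D-D^{d-2}\log\frac{D^D}{D!}\ge\#A\,\log D-D^{d-1}.$$

For $R=D-2$ we have $\#A_R=D^{d-1}/(d-1)!+O(D^{d-2})$. By (3.4), $\#A_R^\square=\theta_dD^{d-1}/(d-1)!+O(D^{d-2})$. Theorem 3.1 now gives the remaining lower bounds. ☐

For $d\ge3$ these estimates leave two things undetermined: the term of order $D^{d-1}$ in $\log\kappa(d,D)$, and the leading constant for boxes within the interval $[\theta_d,1]$.
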